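# Dimension-Free Swap Distances for Decomposable Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two contingency tables that share the clique marginals of a decomposable graph can be linked by primitive moves, each altering the records of two individuals. We ask how many moves this takes. When all primitive moves are allowed, the number is bounded by a function of the sample size $N$ alone. Specifically, $N^{(1/2+o(1))\log_2 N}$ moves suffice for any number of variables, cliques and categories, and the pairs of individuals involved can be fixed before the model is known. No such bound holds for Dobra's clique-tree basis. For $N\ge3$ some tables need $2N(N-1)/3$ moves, and this is the exact worst case for $N=3,4$. For models with at most $r$ cliques we determine the worst case within a factor of two when $r\le N$, and within a factor $O(1+\log(r/N))$ otherwise. Whether the dimension-free bound can be made polynomial remains open.

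**Keywords:** Contingency tables; Data swapping; Decomposable models; Fiber diameter; Kempe changes; Markov bases; Switching networks.

## 1 Introduction

An agency that protects a file by data swapping lets two individuals trade some of their attributes, and repeats this until it reaches an acceptable replacement. If certain marginals have already been published, every trade must respect them. The tables with those marginals form a *fiber*, and a set of moves that connects every fiber is a *Markov basis* (Diaconis and Sturmfels, 1998).

Dobra (2003) proved that primitive moves form a Markov basis when the published marginals are the cliques of a decomposable graph. Hoşten and Sullivant (2002) obtained a quadratic Gröbner basis for these models, and Geiger et al. (2006) showed that no other graphical model has a quadratic Markov basis. Takemura and Hara (2007) determined when two given records can be swapped, and Hara et al. (2010) described all the minimal bases.

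Less is known about the number of moves needed. Potka (2013) computed the diameter for square two-way tables with equal line sums, and Windisch (2016) studied its growth when the model is fixed and the marginals are scaled up. Dobra's induction repairs one separator at a time. Counting its steps gives $(r-1)(N-1)$ moves for $r$ cliques and $N$ individuals, which is sharp for his basis. We know of no better general bound. Modern files can have far more variables than individuals, so it is natural to ask: *must the number of swaps grow with the dimension of the table?*

We show that it need not, provided that every primitive move is available. Let $\Delta(N)$ be the supremum of the distances between two tables of sample size $N$ in a common fiber, over all decomposable models. We prove

$$\tfrac23N(N-1)\ \le\ \Delta(N)\ \le\ N^{(1/2+o(1))\log_2N},$$

where the lower bound holds for $N\geq3$. In particular $\Delta(3)=4$ and $\Delta(4)=8$. For models with $r\ge2$ cliques we also prove the bound $\binom N2(1+\ln\lceil 2(r-1)/N\rceil)$. These are statements about distances, and we make no claim about mixing times.

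The difficulty is that two individuals can trade the variables beyond a separator only if they agree on that separator. Each trade then changes who agrees with whom further along the clique tree. When all separators are empty this problem disappears. Every variable can then be sent independently through one permutation network (Waksman, 1968), and $O(N\log N)$ moves suffice. For general separators we need a network in which any two connections can be exchanged, again and again, without disturbing the others.

This requirement is close to the wide-sense nonblocking property of Beneš (1965), for networks with no spare lines. We recall small networks of this kind, with four and eight switches, from the photonic switching literature (Smyth, 1988), and we claim no novelty for the networks in Example 2. Our general construction rests on a balancing invariant adapted from the greedy analysis of the carpool problem (Fagin and Williams, 1983; Ajtai et al., 1998).

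Section 2 fixes notation. Section 3 proves the upper bounds, derives two consequences, and then turns to lower bounds. Section 4 contains examples, and Section 5 lists what remains open.

## 2 Data Swaps and Schedules

Consider finitely many categorical variables with cell set $\mathcal I$, and a decomposable graph on these variables with cliques $D_1,\dots,D_r$. A *primitive move* is an integer array with two entries $1$, two entries $-1$, all other entries $0$, and vanishing clique marginals. The *distance* between two tables in a fiber is the least number of primitive moves leading from one to the other through nonnegative tables. We write $\Delta(N,r)$ for the largest distance at sample size $N$ over all models with at most $r$ cliques and any numbers of categories. Thus $\Delta(N)=\sup_r\Delta(N,r)$. Throughout, $N\ge2$ and $[N]=\{1,\dots,N\}$.

It helps to work with microdata. A *listing* is a sequence $x=(x_1,\dots,x_N)$ of cells, and its table counts how often each cell occurs. We call $x_p$ the record in *row* $p$, and write $x_{p,D}$ for its restriction to a set $D$ of variables. Two listings are *equivalent* if their tables have the same clique marginals.

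**Definition 1.** *For $G\subset[N]$, a $G$-step replaces a listing by an equivalent listing that agrees with it in all rows outside $G$. A schedule is a sequence $\Gamma=(G_1,\dots,G_L)$ of subsets of $[N]$. It is a pair schedule if every $G_t$ has two elements. It is universal if, for every decomposable model and all equivalent listings $x,y$, there are listings $x=z^0,z^1,\dots,z^L=y$ with $z^t$ obtained from $z^{t-1}$ by a $G_t$-step.*

A step on two rows either leaves the table unchanged or applies one primitive move. Indeed, the old and new pairs of records have the same one-way marginals. If the pairs share a cell, or if one of them repeats a cell, they therefore coincide. Otherwise they consist of four distinct cells. Conversely, any applicable primitive move can be carried out as a step on two rows.

Let $\Lambda(N)$ be the least length of a universal pair schedule, or $\infty$ if there is none. We have just seen that $\Delta(N)\le\Lambda(N)$, and clearly $\Lambda(2)=1$. The rows in $G$ form equivalent listings of size $|G|$ before and after a $G$-step. Hence every universal schedule whose sets have at least two elements gives

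$$\Lambda(N)\le\sum_{t=1}^L\Lambda(|G_t|).\tag{1}$$

Dobra's basis contains only some of the primitive moves. One fixes a clique tree, deletes a single edge, and lets two records trade everything on one side of that edge. The restriction is costly.

**Example 1.** Take $r$ mutually independent variables with $N$ categories each, and let all one-way counts equal one. Choose any tree on the variables as the clique tree. A table in this fiber amounts to an arbitrary bijection, for each edge, between the categories at its two ends. A move of Dobra's basis multiplies one of these bijections by a transposition and preserves the others. An $N$-cycle requires $N-1$ transpositions and no permutation requires more. The diameter under this basis is therefore exactly $(r-1)(N-1)$. ■

## 3 Swap Distances for Decomposable Graphical Models

Fix a clique tree $\mathcal T$, rooted at $D_1$. Its defining property is that the cliques containing any given variable form a subtree (Lauritzen, 1996). Separators may be empty. We write an edge as $(D,D')$, with $D$ the parent.

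Fix also two equivalent listings $x$ and $y$. We regard the fragments $x_{1,D},\dots,x_{N,D}$ as $N$ labelled *tokens* of the clique $D$. A permutation $\sigma^D$ of $[N]$ places token $a$ in row $\sigma^D(a)$. For a set $S$ of variables, put

$$Y_S=\{g:\ x_{g(a),S}=x_{a,S}\text{ for all }a\in[N]\}.$$

This group of permutations is a product of symmetric groups, so it is generated by the transpositions it contains. A family $(\sigma^D)$ indexed by the cliques is *compatible* if $(\sigma^D)^{-1}\sigma^{D'}\in Y_{D\cap D'}$ for every edge $(D,D')$.

**Lemma 1.** *(a) A compatible family defines a unique listing $z$ with $z_{\sigma^D(a),D}=x_{a,D}$ for all $a$ and $D$. This listing is equivalent to $x$.*

*(b) The identity family defines $x$, and some compatible family $(\pi^D)$ defines $y$.*

*(c) If two compatible families place the same tokens in every row outside $G$, their listings differ by a $G$-step.*

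*Proof.* Compatibility says that the fragments placed in one row by adjacent cliques agree on the separator. By the subtree property they assemble into one record. Each clique uses each of its tokens once, so its marginal is preserved. This proves (a), and (c) follows.

For (b), equality of the $D$-marginals gives a permutation $\pi^D$ with $y_{\pi^D(a),D}=x_{a,D}$ for all $a$. If $S=D\cap D'$ and $g=(\pi^D)^{-1}\pi^{D'}$, then $x_{g(a),S}=y_{\pi^{D'}(a),S}=x_{a,S}$. Thus $g\in Y_S$. ■

One primitive move can repair many separators at once. A greedy use of this fact already reduces the dependence on $r$ from linear to logarithmic.

**Proposition 1.** *For $r\ge2$,*

$$\Delta(N,r)\le\min\left\{(r-1)(N-1),\ \binom N2\Big(1+\ln\Big\lceil\frac{2(r-1)}N\Big\rceil\Big)\right\}.$$

*Proof.* Write $M=\binom N2$, and let $\ell(g)$ be $N$ minus the number of cycles of $g$. For a compatible family and an edge $e=(D,D')$, set

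$$\rho_e=(\sigma^D)^{-1}\sigma^{D'}(\pi^{D'})^{-1}\pi^D\in Y_{D\cap D'},\qquad \Phi=\sum_e\ell(\rho_e).$$

We start from the identity family, for which $\Phi\le(r-1)(N-1)$. If $\Phi=0$, then $\sigma^D(\pi^D)^{-1}$ does not depend on $D$, so the current listing is a reordering of $y$.

Call $e$ *good* for the rows $\{p,q\}$ if the two tokens of $D$ in these rows lie on one cycle of $\rho_e$. Their transposition $\tau_e$ then belongs to $Y_{D\cap D'}$, and $\ell(\tau_e\rho_e)=\ell(\rho_e)-1$.

Replace $\sigma^D$ by $(p\,q)\sigma^D$ for every clique whose path from the root contains an odd number of good edges. This changes $\rho_e$ to $\tau_e\rho_e$ on good edges and leaves it unchanged on the others. The new family is compatible. By Lemma 1 we have made a $\{p,q\}$-step, and $\Phi$ has dropped by the number of good edges.

A cycle of length $c$ contains $\binom c2\ge c-1$ pairs, so $e$ is good for at least $\ell(\rho_e)$ pairs of rows. Some pair therefore lowers $\Phi$ by at least $\lceil\Phi/M\rceil$. Such a step lowers

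$$F(\Phi)=\sum_{j=1}^{\Phi}\frac1{\lceil j/M\rceil}$$

by at least one. Finally, $F(\Phi)\le\Phi$ and $F(\Phi)\le M(1+\ln\lceil\Phi/M\rceil)$ for $\Phi\geq 1$. ■

### 3.1 A Bound That Does Not Depend on the Model

To remove $r$ altogether, we plan the whole trajectory of one clique before looking at its children.

**Definition 2.** *A routing for a schedule $(G_1,\dots,G_L)$ is a sequence of permutations $\sigma=(\sigma_0,\dots,\sigma_L)$ with $\sigma_0=\mathrm{id}$ and $\sigma_t^{-1}(p)=\sigma_{t-1}^{-1}(p)$ for all $p\notin G_t$. Distinct tokens $a,b$ meet at time $t$ if $\sigma_{t-1}(a),\sigma_{t-1}(b)\in G_t$.*

*An $ab$-exchange of $\sigma$ is a routing $\sigma'$ with $\sigma'_t\in\{\sigma_t,\sigma_t(a\,b)\}$ for all $t$ and $\sigma'_L=\sigma_L(a\,b)$. A nonempty set $\mathcal R$ of routings is closed if, for every $\sigma\in\mathcal R$ and all $a\neq b$, it contains an $ab$-exchange of $\sigma$.*

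Exchanges are easy to produce. Suppose that $a$ and $b$ meet exactly at the times $m_1<\dots<m_l$, where $l\ge1$, and put $m_0=0$ and $m_{l+1}=L+1$. Choose signs $\epsilon_0,\dots,\epsilon_l$ with $\epsilon_0=1$ and $\epsilon_l=-1$. For $m_j\le t<m_{j+1}$, define

$$\sigma'_t=\begin{cases}\sigma_t,&\epsilon_j=1,\\ \sigma_t(a\,b),&\epsilon_j=-1.\end{cases}\tag{2}$$

The sign changes only when both tokens occupy rows of $G_t$. Hence $\sigma'$ is a routing, and it is an $ab$-exchange of $\sigma$.

**Proposition 2.** *A schedule that has a closed set of routings is universal.*

*Proof.* Let $\mathcal R$ be closed, and take $\sigma\in\mathcal R$ and $g\in Y_S$. Write $g$ as a product of transpositions in $Y_S$, and perform the corresponding exchanges one after another inside $\mathcal R$. We obtain $\sigma'\in\mathcal R$ with

$$\sigma'_t\in\sigma_tY_S\ \text{ for all }t,\qquad\sigma'_L=\sigma_Lg.\tag{3}$$

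Since $Y_\emptyset$ contains every permutation, Eq. 3 gives a routing $\sigma^{D_1}\in\mathcal R$ ending at $\pi^{D_1}$.

Now descend the clique tree. Suppose that $\sigma^D\in\mathcal R$ ends at $\pi^D$, and let $D'$ be a child of $D$. Apply Eq. 3 with $S=D\cap D'$ and $g=(\pi^D)^{-1}\pi^{D'}$. This gives $\sigma^{D'}\in\mathcal R$ ending at $\pi^{D'}$.

For each $t$, the family $(\sigma^D_t)$ is compatible by Eq. 3. By Lemma 1, the resulting listings lead from $x$ to $y$ through a $G_1$-step, a $G_2$-step, and so on. ■

The next proposition is the core of the argument. It finds a closed set for a schedule in which almost half of the rows may be left untouched at every step.

**Proposition 3.** *Let $s$ and $L$ be positive integers with $s<N/2$ and*

$$L(N-2s)>2N(N-2).\tag{4}$$

*Then there is a universal schedule of length $L$ whose sets all have size $N-s$.*

*Proof.* Let $B_t$ consist of the residues of $(t-1)s+1,\dots,ts$ modulo $N$, and put $G_t=[N]\setminus B_t$. Consecutive sets $B_t$ and $B_{t+1}$ are disjoint.

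In a routing, call token $a$ *idle* at time $t$ if $\sigma_{t-1}(a)\in B_t$. An idle token stays in its row, and that row is not in $B_{t+1}$. Therefore, in every routing, *no token is idle at two consecutive times*.

Let $w(a)$ count the times at which $a$ is idle. The average of $w$ is $\bar w=Ls/N$. For $U\subset[N]$, write $W(U)=\sum_{a\in U}(w(a)-\bar w)$. Let $\mathcal R$ be the set of routings satisfying

$$W(U)\le|U|\,(N-|U|)\qquad\text{for all }U\subset[N].\tag{5}$$

We show in three steps that $\mathcal R$ is closed.

(i) *The set $\mathcal R$ is nonempty.* For the constant routing, $w(a)$ counts the integers in $[1,Ls]$ congruent to $a$, so $|w(a)-\bar w|<1$. Thus $W(U)\le|U|$ for every $U$, and $W([N])=0$. This implies Eq. 5.

(ii) *Any two tokens can be exchanged so that their idle counts nearly agree.* Take $\sigma\in\mathcal R$ and $a\ne b$. By Eqs. 4 and 5,

$$w(a)+w(b)\le\frac{2Ls}N+2(N-2)<L.$$

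At some time neither token is idle, so they meet.

Let $m_1<\dots<m_l$ be their meeting times, and let $J_j$ be the possibly empty set of times strictly between $m_j$ and $m_{j+1}$, for $0\le j\le l$. At each time in $J_j$, at least one of $a,b$ is idle. If both are idle at some time, then neither is idle at an adjacent time, so $J_j$ is a single point. Otherwise they are idle alternately throughout $J_j$. In both cases the number $d_j$ of idle times of $a$ in $J_j$, minus that of $b$, lies in $\{-1,0,1\}$.

The exchange in Eq. 2 preserves $w(a)+w(b)$ and the idle counts of all other tokens. Its idle counts $w'$ satisfy

$$w'(a)-w'(b)=d_0-d_l+\sum_{j=1}^{l-1}\epsilon_jd_j.$$

The first two terms have a sum in $[-2,2]$. Choose the remaining signs in turn, so that each nonzero term opposes the running sum whenever that sum is nonzero. The sum stays in $[-2,2]$, and so $|w'(a)-w'(b)|\le2$.

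(iii) *This exchange lies in $\mathcal R$.* If $U$ contains both of $a,b$, or neither, then $W'(U)=W(U)$. Otherwise, by symmetry, let $a\in U$ and $b\notin U$, and put $u=|U|$. Then

$$\begin{aligned}W'(U)&=\tfrac12\big[W(U\setminus\{a\})+W(U\cup\{b\})\big]+\tfrac12\big[w'(a)-w'(b)\big]\\&\le\tfrac12\big[(u-1)(N-u+1)+(u+1)(N-u-1)\big]+1\\&=u(N-u).\end{aligned}$$

Hence $\mathcal R$ is closed, and Proposition 2 completes the proof. ■

Iterating this reduction gives the main result.

**Theorem 1.** *Let $N\ge2$ and $h=\lceil\log_2(N-1)\rceil$. Then*

$$\Delta(N)\le\Lambda(N)\le2^{h(h+2)},$$

*and $\Lambda(N)\le N^{(1/2+o(1))\log_2N}$ as $N\to\infty$. Thus one fixed sequence of this many pairs of rows serves to link any two equivalent listings of size $N$, in every decomposable model.*

*Proof.* We prove the first bound by induction on $N$. The case $N=2$ is $\Lambda(2)=1$.

For $N\ge3$, take $s=\lceil N/2\rceil-1$ and $L=2N(N-2)+1$, so that Eq. 4 holds. Since $N\le2^h+1$, we have

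$$L=2(N-1)^2-1<2^{2h+1},\qquad 2\le N-s=\lfloor N/2\rfloor+1\le2^{h-1}+1.$$

Proposition 3 and Eq. 1 now give $\Lambda(N)\le2^{2h+1}\cdot2^{(h-1)(h+1)}=2^{h(h+2)}$.

For the second bound, fix $\theta\in(1/2,1)$ and take $s=N-\lfloor\theta N\rfloor$. For large $N$ we have $N-2s\ge(\theta-\frac12)N$, so Eq. 4 holds with some $L\le C_\theta N$. Therefore $\Lambda(N)\le C_\theta N\,\Lambda(\lfloor\theta N\rfloor)$. Iterating,

$$\log_2\Lambda(N)\le\sum_{j\geq0:\ \theta^jN\ge1}\log_2(C_\theta\theta^jN)+O_\theta(1)=\frac{(\log_2N)^2}{2\log_2(1/\theta)}+O_\theta(\log N).$$

Let $\theta$ decrease to $1/2$. ■

The full set of primitive moves is highly redundant, but this redundancy is not needed.

**Corollary 1.** *Every decomposable model has a minimal Markov basis under which, for each $N\geq 2$, all fibers of sample size $N$ have diameter at most $2\Delta(N)$.*

*Proof.* Choose a spanning tree on each fiber of sample size two, and take the differences along its edges. Hara et al. (2010, Theorem 3) show that this gives a minimal Markov basis. Let every spanning tree be a star. A primitive move replaces one subtable of size two by another in the same fiber. It can be made in at most two moves of the basis, by passing through the center of the star, and all counts remain nonnegative. ■

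Theorem 1 also applies to graph recoloring. A *Kempe change* interchanges two colors on one component of the subgraph that they induce. Two colorings of a chordal graph on $n$ vertices are linked by at most $n$ such changes (Bonamy et al., 2020; see also Bonamy et al., 2021). Bousquet et al. (2021) study parallel recoloring of chordal graphs with spare colors. Let a *round* consist of any number of Kempe changes on one pair of colors.

**Corollary 2.** *Any two proper $N$-colorings of a finite chordal graph are linked by at most $\Lambda(N)$ rounds, whatever the size and maximum degree of the graph.*

*Proof.* Attach a binary variable to each vertex, and let row $p$ be the indicator of color class $p$. The marginal on a clique $D$ contains each unit vector once and the zero vector $N-|D|$ times. The listings with these marginals are exactly the proper $N$-colorings. A $\{p,q\}$-step interchanges $p$ and $q$ on a union of components, so it is a round. ■

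### 3.2 Lower Bounds

We now construct fibers that force prescribed tokens to meet. Let $\mathcal U$ be a finite rooted tree, with each edge $e$ labelled by an involution $\mu_e\neq\mathrm{id}$ of $[N]$. Introduce a variable $X_v\in[N]$ for each node $v$. For each edge $e$, introduce a variable $Z_e$ whose categories are the orbits of $\mu_e$. The sets $D_v=\{X_v\}\cup\{Z_e:e\ni v\}$ are the cliques of a decomposable graph with clique tree $\mathcal U$.

Put $g_v=\mathrm{id}$ at the root, and $g_v=\mu_eg_u$ along each edge $e=(u,v)$. Let row $p$ of $x$ have $X_v=p$ for all $v$, and let row $p$ of $y$ have $X_v=g_v(p)$. In both listings, let $Z_e$ be the orbit containing the values of $X_u$ and $X_v$. Both $D_v$-marginals give count one to the cell determined by each value of $X_v$. Hence $x$ and $y$ are equivalent.

**Lemma 2.** *Suppose that the tables of $x$ and $y$ are linked by $L$ primitive moves. Then there are a pair schedule of length $L$ and routings $\sigma^v$, one for each node, with the following properties for every edge $e=(u,v)$.*

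*(a) Any two tokens interchanged by $\mu_e$ meet in $\sigma^u$.*

*(b) If $\mu_e=(a\,b)$, then $\sigma^v$ is an $ab$-exchange of $\sigma^u$, and it passes between $\sigma^u_t$ and $\sigma^u_t(a\,b)$ only at times when $a$ and $b$ meet in $\sigma^u$.*

*Proof.* Carry out the moves as steps on pairs $G_1,\dots,G_L$, starting at $x$ and ending at a reordering of $y$. At every time, each value of $X_v$ occurs in exactly one row. Let $\sigma^v_t(a)$ be the row with $X_v=a$. This defines a routing.

The fixed marginals force $X_u$ and $X_v$ to lie in the same orbit of $\mu_e$ in every row. For an orbit $\{a,b\}$, the two rows with $X_u=a$ and $X_u=b$ therefore carry $X_v=a$ and $X_v=b$ in one of two orders. The order is straight at time $0$ and crossed at time $L$. It cannot change at time $t$ if either row lies outside $G_t$, since the record in that row is then unchanged. Both assertions follow. ■

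**Theorem 2.** *(a) For $r\ge2$, $\ \Delta(N,r)\ge\lfloor N/2\rfloor\min\{r-1,N-1\}$.*

*(b) For $N\ge3$, $\ \Delta(N)\ge\frac23N(N-1)$.*

*(c) $\Delta(N)=\Lambda(N)$, and this number is the least length of a pair schedule that has a closed set of routings.*

*Proof.* (a) The complete graph on $[N]$ contains $N-1$ edge-disjoint matchings of size $\lfloor N/2\rfloor$. Let $\mathcal U$ be a star with $\min\{r-1,N-1\}$ edges, labelled by distinct matchings from this collection. By Lemma 2, every matched pair meets in the routing of the root. In a pair schedule, only one pair meets at each time.

For (b) and (c), let $\mathcal U_d$ be the tree of depth $d$ in which every node of depth less than $d$ has one child for each transposition.

(b) Use $\mathcal U_2$. All pairs of tokens meet in the routing of the root, and also in the routing of each of its children.

We claim that, at the root, every three tokens have at least four meetings among themselves. Otherwise each of their three pairs meets exactly once. Name the tokens so that the meetings occur in the order $ac$, $ab$, $bc$. In the child labelled $(a\,b)$, the routes of $a$ and $b$ are interchanged from the middle meeting onward. There $b$ does not meet $c$ before that time, because it did not do so at the root. Nor does it meet $c$ afterwards, because $a$ did not do so at the root. This contradiction proves the claim.

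Each meeting belongs to $N-2$ triples. Hence $L(N-2)\ge4\binom N3$, which gives (b).

(c) By Theorem 1, $\Delta(N)$ is finite. Apply Lemma 2 to $\mathcal U_d$ with $d=2^{\Delta(N)}$. We obtain a pair schedule of length $L\le\Delta(N)$, which has $2^L\le d$ routings.

Let $\mathcal R_0$ be the set of all these routings. Let $\mathcal R_{j+1}$ consist of those having an $ab$-exchange in $\mathcal R_j$ for all $a\ne b$. The sets $\mathcal R_j$ decrease. By Lemma 2 and induction, the routing of a node of depth $d-j$ lies in $\mathcal R_j$, so $\mathcal R_d$ is nonempty. Two consecutive sets among $\mathcal R_0,\dots,\mathcal R_d$ must then coincide, and their common value is closed.

Thus some pair schedule of length at most $\Delta(N)$ has a closed set. By Proposition 2, every pair schedule with a closed set has length at least $\Lambda(N)\ge\Delta(N)$. ■

Proposition 1 and Theorem 2(a) differ by a factor of at most two when $r\le N$, and by a factor $O(1+\log(r/N))$ when $r>N$. Part (c) shows that working with fixed schedules and closed sets loses nothing in the worst case.

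## 4 Examples

We first settle the two smallest nontrivial sample sizes.

**Example 2.** We show that $\Delta(3)=4$ and $\Delta(4)=8$. The lower bounds are Theorem 2(b). For $N=4$, use the following four stages of two pairs each:

$$\{1,2\},\{3,4\};\qquad\{1,3\},\{2,4\};\qquad\{1,4\},\{2,3\};\qquad\{1,2\},\{3,4\}.$$

For $N=3$, omit the pairs containing row $4$.

Given a routing, assign a letter to each stage. For $N=4$ the letter is the partition of the tokens into two meeting pairs, and for $N=3$ it is the one meeting pair. There are three possible letters. Consecutive letters differ, because consecutive stages use different pairs of rows. Let $\mathcal R$ consist of the routings whose four-letter word contains all three letters. The constant routing is one of them.

Take $\sigma\in\mathcal R$ and tokens $a\neq b$, and let $\lambda$ be the letter in which they meet. Exchanging them at a stage with letter $\lambda$ interchanges the other two letters in all later stages and changes nothing else.

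If $\lambda$ is the first or last letter, use that stage. The word is then relabelled or unchanged. Otherwise $\lambda$ occurs just once, in stage 2 or 3. The two consecutive stages on its longer side carry the other two letters, and they still do after the exchange. Hence $\mathcal R$ is closed, and Proposition 2 gives the upper bounds. ■

The models of Section 3.2 have many categories. Quadratic distances also occur without them.

**Example 3.** We give a model whose graph is a tree, whose variables have at most four categories, and which has two tables at distance at least $\binom N2$.

Take variables $W_i$ for $i\in[N]$, and $U_{ij},Z_{ij},V_{ij}$ for $1\le i<j\le N$. The tree is the union of the paths

$$W_1-\cdots-W_N,\qquad W_i-U_{i,i+1}-\cdots-U_{iN},\qquad U_{ij}-Z_{ij}-V_{ij}.$$

In row $p$ of $x$, set $W_i=\operatorname{sign}(p-i)$. Let $U_{ij}$ equal $1$ if $p=i$, $2$ if $p=j$, $3$ if $p>j$, and $0$ otherwise. Let $Z_{ij}$ be the indicator of $U_{ij}\in\{1,2\}$, and put $V_{ij}=U_{ij}Z_{ij}$. Obtain $y$ by interchanging the values $1$ and $2$ of every $V_{ij}$. The two listings are equivalent.

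In any equivalent listing, the zeros of the edge marginals impose the following structure. Each row has $W_i=0$ for exactly one $i$, which we call its rank. The unique row with $U_{ij}=1$ has rank $i$, and the unique row with $U_{ij}=2$ has larger rank. For fixed $i$, a row has $U_{ij}=2$ for at most one $j$.

The rows with $U_{ij}=1$ and $U_{ij}=2$ carry $V_{ij}=1$ and $V_{ij}=2$ in one of two orders. This order must be reversed, and a two-row step can reverse it only by acting on exactly these rows. The records in those rows determine $i$, as the smaller rank, and then $j$. Different pairs $(i,j)$ therefore need different steps. ■

Finally, Theorem 1 is not a formal consequence of having a quadratic Markov basis.

**Example 4.** In the polynomial ring on $u_0,\dots,u_{n+1},v_1,\dots,v_{n+1}$, consider the ideal generated by

$$u_{j+1}v_{j+1}-u_{j-1}v_j,\qquad j=1,\dots,n.$$

If $R$ is a domain and $0\neq f\in R$, then $R[u,v]/(uv-f)$ embeds in $R[u,u^{-1}]$ and is again a domain. Each relation above adjoins two new variables in this way. The element $f=u_{j-1}v_j$ is nonzero because it equals one at the all-ones point. The ideal is therefore prime, and hence toric.

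Its $n$ generators involve $2n$ distinct monomials, so up to sign they are its only moves of degree two. Under these moves, the monomials $u_{j-1}u_jv_j$, $1\le j\le n+1$, form a path with no other neighbors. This is a fiber of sample size three and diameter $n$. In a decomposable model, such a fiber has diameter at most four. ■

## 5 Conclusions

For decomposable models, the number of primitive moves needed to reach any table with the published marginals is controlled by the number of individuals alone. This depends on allowing one swap to act across many separators. With the clique-tree basis, the worst-case distance grows linearly in the number of cliques.

The order of $\Delta(N)$ is not determined here. Our lower bound is quadratic and our upper bound is quasi-polynomial, so Proposition 1 is the stronger estimate unless the number of cliques is very large. By Theorem 2(c), closing the gap is exactly a problem about switching networks and no longer involves any model. We also do not know whether a dimension-free bound holds for reducible models assembled from non-decomposable pieces of bounded size, where moves of higher degree are required.
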